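# How long does a population certificate last? Sharp generalization horizons for learning-enabled dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dissipativity certificates for algorithmic stability require the data-driven operator to satisfy an incremental quadratic constraint for every dataset. We ask what survives, uniformly in the dimension, when only the population operator satisfies it. The empirical loop may then be unstable for every dataset, and the available bound on the effect of replacing one of $N$ samples is of order $\lambda^T/N$ after $T$ steps, where $\lambda>1$ is the worst-case growth rate. We show that the answer is governed by smoothness. For sample averages of operators with $s$ bounded derivatives, the population certificate holds on typical datasets with the same gain, up to an error of order $N^{-3/2}+\lambda^T/N^{s}$, ignoring subpolynomial factors. Generalization thus lasts for about $s\log_\lambda N$ steps, and the constant $s$ is optimal. For analytic operators it lasts for order $N$ steps, which is optimal already for linear ones. We also determine how many derivatives early-stopped gradient descent needs to attain the parametric rate.

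## I. Introduction

A dynamical system driven by a learned operator generalizes if its state performs about as well on new samples as on the training set $\mathcal S_N$. Algorithmic stability [2] reduces this property to a comparison of two trajectories, generated by datasets that differ in one sample.

Fabiani [1] recently cast this comparison as a robust performance problem. Suppose that the learned operator $\hat\Phi(\cdot,\mathcal S_N)$ satisfies an incremental quadratic constraint (IQC), and that replacing a sample moves it by at most $\zeta_N$. A matrix inequality (MI) then yields a gain $G$ such that the two trajectories stay within $G\zeta_N$ of each other forever.

The IQC is required for *every* dataset. For a sample-average approximation (SAA), this means that each single sample must satisfy it, because a dataset may repeat that sample $N$ times. Prior knowledge, however, often concerns the mean: an expected cost may be strongly convex while the sample costs are not convex. This leads to our question.

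> *If the MI is solved for the population operator only, is its gain still meaningful for the empirical dynamics, and for how long?*

In low dimension the empirical operator approximately inherits the IQC. Stability arguments are valued for being independent of the dimension, and in that setting the inheritance fails: the empirical loop can be unstable for all datasets of all sizes (Example II.5). We prove that the certificate nevertheless remains valid over a horizon determined by the smoothness of the operator. Each additional derivative is worth $\log_\lambda N$ steps, and analyticity is worth order $N$ steps.

### A. Related work

The horizon-free bounds in [1], [3]–[6] impose convexity, monotonicity or contraction on each sample or each dataset. For smooth nonconvex costs, the estimates in [3], [7] grow exponentially with the sum of the step-sizes. This corresponds to the case $s=1$ below. The improvement in [8] assumes that the empirical Hessian has little negative curvature, which we do not.

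A second line of work starts, as we do, from a well-behaved population problem. It transfers that behavior to the sample through uniform deviation bounds on the operator or its Jacobian [9]–[12]. Such bounds depend on the dimension or on the structure of the model, and they fail under our assumptions. It is also known that gradient descent (GD) can be statistically suboptimal when only the population cost is convex [13]. To the best of our knowledge, neither the dependence of the generalization horizon on the order of smoothness, nor a dimension-free horizon longer than logarithmic for this class of dynamics, has been established before.

Several of our tools are borrowed. Second-order replacement differences appear in [14], and higher-order ones are used for mean-field particle systems in [15]. Lemma A.1 is the dyadic argument of [16] with moment assumptions in place of uniform ones. The domination notation and the style of bootstrap come from random matrix theory [17]. The analytic case combines a von Mises expansion [18] with optimal truncation, as in averaging theory [19]. Our lower bounds adapt the idea, used for nonsmooth convex costs in [20], [21], of storing the dataset in the iterate and decoding it into a direction that overfits.

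### B. Summary of contributions and paper organization

All constants in the following results are independent of the dimension.

i) For operators with $s$ bounded derivatives, we replace the term $\lambda^T/N$ by $\lambda^T/N^{s}$, up to subpolynomial factors. The leading term of the sensitivity is $G\zeta_N$, with $G$ computed for the population operator (Theorem III.1).

ii) For analytic operators, we show that the same leading term is valid for order $N$ steps (Theorem III.3).

iii) We prove that both horizons are optimal for GD on a strongly convex population cost (Theorem IV.1), and we obtain the optimal accuracy exponent under early stopping (Corollary IV.3).

Section II formalizes the problem. Section III proves the upper bounds, and Section IV treats optimization dynamics and the lower bounds. The Appendix contains three auxiliary lemmas.

## II. Problem formulation and preliminaries

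We study the dynamics of [1] without feedthrough, driven by an SAA operator:
$$
x_{k+1}=Ax_k+B\hat\Phi(Cx_k,\mathcal S_N),\qquad \hat\Phi(y,\mathcal S_N):=\frac1N\sum_{i=1}^N\phi(y,\xi^{(i)}). \tag{1}
$$
Here $x_0\in\mathbb R^n$ is deterministic, the map $\phi:\mathbb R^p\times\Xi\to\mathbb R^m$ is measurable and integrable in $\xi$, and the samples $\xi^{(i)}$ are i.i.d. with law $\mathbb P$. The dimensions are arbitrary, and the Euclidean spaces may be replaced by separable Hilbert spaces.

Define the population operator, the fluctuation and the nominal update by
$$
\Phi(y):=\mathbb E\,\phi(y,\xi),\qquad g(y,\xi):=\phi(y,\xi)-\Phi(y),\qquad F(x):=Ax+B\Phi(Cx),
$$
and put $\hat g:=\hat\Phi(\cdot,\mathcal S_N)-\Phi$. The *nominal trajectory* is $\bar x_{k+1}=F(\bar x_k)$ with $\bar x_0=x_0$, and its outputs are $\bar y_k:=C\bar x_k$.

### A. The population certificate

**Standing Assumption II.1.** There is a symmetric $\Pi$ such that $\mathrm{col}(y-y',\nu)^\top\Pi\,\mathrm{col}(y-y',\nu)\le0$ whenever $\nu=\Phi(y)-\Phi(y')$. Moreover, with
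$$
\mathscr A:=\begin{bmatrix}A&B&B\end{bmatrix},\qquad \mathscr E:=\begin{bmatrix}C&0&0\\0&I&0\end{bmatrix},
$$
there are $P\succcurlyeq I$, $\rho\in(0,1)$, $\gamma_1\ge0$ and $\gamma_2>0$ such that
$$
\mathscr A^\top P\mathscr A-\mathrm{diag}(\rho^2P,0,\gamma_2I)-\gamma_1\mathscr E^\top\Pi\mathscr E\preccurlyeq0. \tag{2}
$$
□

This is the MI of [1], imposed on $\Phi$ alone. With $\|v\|_P^2:=v^\top Pv$, it gives
$$
\|F(x)-F(x')+Bw\|_P^2\le\rho^2\|x-x'\|_P^2+\gamma_2\|w\|^2 \tag{3}
$$
for all $x,x',w$. At a point where $F$ is differentiable, rescaling (3) yields
$$
\|\mathrm DF(x)v+Bw\|_P^2\le\rho^2\|v\|_P^2+\gamma_2\|w\|^2. \tag{4}
$$
By adding real and imaginary parts, (4) extends to complex $v,w$. Any sequence with $v_0=0$ and $\|v_{k+1}\|_P^2\le\rho^2\|v_k\|_P^2+\gamma_2\|w_k\|^2$ satisfies
$$
\|v_T\|\le G\max_{k<T}\|w_k\|,\qquad G:=\sqrt{\gamma_2/(1-\rho^2)}. \tag{5}
$$

No stability is asked of the individual samples.

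**Standing Assumption II.2.** The following conditions hold.

(i) $\|\phi(\bar y_k,\xi)-\phi(\bar y_k,\xi')\|\le\sigma$ for all $k,\xi,\xi'$. We set $\zeta_N:=\sigma/N$.

(ii) There are $\lambda>1$ and a norm $|\cdot|$, with $\|v\|\le|v|\le K\|v\|$, in which every map $x\mapsto Ax+B\phi(Cx,\xi)$ is $\lambda$-Lipschitz. □

Condition (i) is the data-injection bound of [1], needed here only along the nominal trajectory. Condition (ii) names the worst-case growth rate. If $\phi(\cdot,\xi)$ is $L$-Lipschitz, it holds in the Euclidean norm for any $\lambda>1$ with $\lambda\ge\|A\|+L\|B\|\|C\|$.

**Standing Assumption II.3.** The loss $\ell(\cdot,\xi)$ is $\kappa$-Lipschitz and takes values in $[0,M]$. □

The generalization gap at time $T$ is
$$
\Gamma_T:=\mathbb E_\xi\,\ell(x_T,\xi)-\frac1N\sum_{i=1}^N\ell(x_T,\xi^{(i)}).
$$

### B. Regularity classes and sample replacement

**Definition II.4.** The operator $\phi$ is *of class $\mathcal C^s$*, for an integer $s\ge1$, if each $\phi(\cdot,\xi)$ has continuous derivatives of orders $1,\dots,s$ whose norms as multilinear maps are at most $L$. It is *analytic* if each $\phi(\cdot,\xi)$ extends holomorphically to
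$$
\mathcal U:=\bigcup_{k\ge0}\{y\in\mathbb C^p:\|y-\bar y_k\|<R\},
$$
with $\|\mathrm D\phi(y,\xi)\|\le L$ on $\mathcal U$. □

A constant is *structural* if it depends only on $\rho,\gamma_2,\lambda,K,\sigma,\kappa,M$, the norms of $A,B,C,P$, and $(s,L)$ or $(R,L)$. In particular, it does not depend on $N$, $T$ or the dimensions. The symbol $\lesssim$ hides a structural constant.

Let $\xi'^{(1)},\dots,\xi'^{(N)}$ be an independent copy of the data. For a function $X$ of the data, $\tau_iX$ is obtained by replacing $\xi^{(i)}$ with $\xi'^{(i)}$. We put
$$
\Delta_i:=\tau_i-\mathrm{id},\qquad \Delta_I:=\prod_{i\in I}\Delta_i,\qquad \tau_I:=\prod_{i\in I}\tau_i .
$$
Thus $\|\Delta_jx_T\|$ is the terminal sensitivity of [1]. We write $\|X\|_{L^q}:=(\mathbb E\|X\|^q)^{1/q}$.

**Example II.5.** On the sequence space $\ell^2$, take $A=C=I$, $B=-I$, $\|x_0\|\le1$, and
$$
\phi(y,\xi)_l=\big(\tfrac12-\cos(l\xi)\big)y_l,\qquad l\ge1,
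$$
with $\xi$ uniform on $[0,2\pi]$. These are the Fourier coordinates of a spatial average approximated by random shifts. The nominal update is $F(x)=x/2$, the operator is analytic, and $\lambda=3/2$.

By Dirichlet's approximation theorem, $\sup_l\frac1N\sum_i\cos(l\xi^{(i)})=1$. Hence (1) has spectral radius $3/2$ for *every* dataset, and no dataset admits a certificate with $\rho<1$. Moreover, for $x_0=e_1$ and $N\ge2$, replacing one sample of the dataset $(0,\dots,0)$ by $\pi$ moves $x_T$ by at least $2\lambda^{T-1}/N$. Any improvement on the rate $\lambda^T/N$ must therefore concern typical datasets. □

## III. Dissipativity-based certification over finite horizons

### A. Operators with finitely many derivatives

**Theorem III.1.** Let $\phi$ be of class $\mathcal C^s$. For all $q\ge2$ and $\varepsilon>0$ there is $c$, depending only on $q$, $\varepsilon$ and structural constants, such that for all $N\ge1$, $T\ge0$ and $j\le N$,
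$$
\|x_T-\bar x_T\|_{L^q}\le cN^{\varepsilon}\Big(N^{-1/2}+\frac{\lambda^T}{N^s}\Big), \tag{6}
$$
$$
\big\|(\|\Delta_jx_T\|-G\zeta_N)_+\big\|_{L^q}\le cN^{\varepsilon}\Big(N^{-3/2}+\frac{\lambda^T}{N^s}\Big). \tag{7}
$$
□

The proof embeds the sensitivity system in a hierarchy of such systems, with states
$$
X_0(k):=x_k-\bar x_k,\qquad X_d(k):=\Delta_{\{1,\dots,d\}}x_k,\quad 1\le d\le s.
$$
By symmetry, $\tau_J\Delta_Ix_k$ has the law of $X_d(k)$ whenever $|I|=d\ge1$ and $J\cap I=\emptyset$.

For deterministic $\theta$, we write $X\prec\theta$, or $X=O_\prec(\theta)$, if $\|X\|_{L^q}\le cN^\varepsilon\theta$ for all $q\ge2$ and $\varepsilon>0$, with $c$ as in the theorem. This relation absorbs powers of $\ln(2N)$. By Hölder's inequality, it respects products of boundedly many factors. Finally, let
$$
E_k^I:=\frac1N\sum_{i\notin I}g(Cx_k,\xi^{(i)}).
$$

**Lemma III.2.** Let $\phi$ be of class $\mathcal C^s$ and let $N>s$. Then
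$$
|X_0(k+1)|\le\lambda|X_0(k)|+O_\prec(N^{-1/2}). \tag{8}
$$
Suppose that $X_0(k)\prec1$ and $X_d(k)\prec\theta_d$ for $1\le d\le s$. Set $Q_0:=1$, $Q_0^\circ:=0$, and
$$
Q_d:=\sum_{l\ge1}\ \sum_{\substack{d_1+\dots+d_l=d\\ d_i\ge1}}\theta_{d_1}\cdots\theta_{d_l},\qquad Q_d^\circ:=Q_d-\theta_d+\frac{Q_{d-1}}N .
$$
Then
$$
\Delta_IE_k^I\prec N^{-1/2}Q_d+Q_{d+1},\qquad |I|=d<s, \tag{9}
$$
$$
\|X_d(k+1)\|_P\le\rho\|X_d(k)\|_P+O_\prec\big(Q_d^\circ+N^{-1/2}Q_d+Q_{d+1}\big),\qquad 0\le d<s, \tag{10}
$$
$$
|X_d(k+1)|\le\lambda|X_d(k)|+O_\prec(Q_d^\circ),\qquad 1\le d\le s. \tag{11}
$$
Both $Q_d^\circ$ and (11) use only the hypotheses of orders below $d$. □

*Proof.* The empirical update $x\mapsto F(x)+B\hat g(Cx)$ is $\lambda$-Lipschitz in $|\cdot|$. At $\bar x_k$ it differs from $F$ by $B\hat g(\bar y_k)$, an average of independent, centered, bounded vectors. Inequality (A1) of the Appendix gives (8).

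For (9), apply Lemma A.1 to $Y(\xi):=\Delta_Ig(Cx_k,\xi)$, which is centered in $\xi$. Since $d+1\le s$, Lemma A.2 gives
$$
\sup_\xi\|Y(\xi)\|\prec Q_d,\qquad \sup_\xi\|\Delta_lY(\xi)\|\prec Q_{d+1}\quad(l\notin I).
$$
For $d=0$, the first bound follows instead from $\|g(Cx_k,\xi)\|\le\sigma+2L\|C\|\|X_0(k)\|$.

The case $d=0$ of (10) follows from (3), (9) and $X_0(k+1)=F(x_k)-F(\bar x_k)+BE_k^\emptyset$.

For $d\ge1$ and $I=\{1,\dots,d\}$, we have
$$
X_d(k+1)=\Delta_IF(x_k)+B\Delta_IE_k^I+\frac BN\sum_{i\in I}\Delta_I\big[g(Cx_k,\xi^{(i)})\big]. \tag{12}
$$
The $i$-th summand of the last term is a difference of two vectors distributed as $\Delta_{I\setminus\{i\}}g(Cx_k,\xi^{(i)})$. That term is therefore $O_\prec(Q_{d-1}/N)$. By Lemma A.2,
$$
\Delta_IF(x_k)=HX_d(k)+O_\prec(Q_d-\theta_d),
$$
where $H$ is an average of Jacobians of $F$. By (4), $H$ has norm at most $\rho$ with respect to $\|\cdot\|_P$. Together with (9), this proves (10).

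Alternatively, the first two terms of (12) sum to $\Delta_IF^I(x_k)$, where
$$
F^I(x):=Ax+B\Big[\frac dN\Phi(Cx)+\frac1N\sum_{i\notin I}\phi(Cx,\xi^{(i)})\Big].
$$
This map does not involve the samples indexed by $I$. It is an average of the maps in Standing Assumption II.2(ii), so it is $\lambda$-Lipschitz in $|\cdot|$. Applying Lemma A.2 to $F^I$ gives (11). ∎

Each level below $s$ thus contracts at the population rate and is driven by the next level. The growth rate $\lambda$ is unavoidable only at level $s$, where the injected signal has size $N^{-s}$.

*Proof of Theorem III.1.* If $N\le s$, the argument for (8) gives $X_0(T)\prec\lambda^T$, which implies both claims. Let $N>s$, and set
$$
T_N:=\lfloor(s-\tfrac12)\log_\lambda N\rfloor,\qquad a_k:=\lambda^kN^{-s},\qquad \Psi_d(k):=N^{-d}+a_k\quad(d\ge1).
$$
For $k\le T_N$ we have $a_k\le N^{-1/2}$, and consequently
$$
\Psi_d\Psi_{d'}\le3\Psi_{d+d'},\qquad \Psi_d/N\le\Psi_{d+1}\le\Psi_d,\qquad \Psi_s\le2a_k .
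$$
We claim that, for $k\le T_N$,
$$
X_0(k)\prec N^{-1/2},\qquad X_d(k)\prec\Psi_d(k)\quad(1\le d\le s). \tag{13}
$$

This is trivial at $k=0$. Put $W:=N^{1/(8s)}$. We show that if (13) holds up to time $k_0$, then it holds up to time
$$
k_1:=\min\{k_0+\lceil\log_\lambda W\rceil,\ T_N\}.
$$
At most $8s^2$ such extensions reach $T_N$, so the constants remain of the allowed form. All bounds below are asserted for every $k\le k_1$ and are nondecreasing in $k$.

*Step 1: a rough bound.* Iterating (8) from $k_0$ gives $X_0\prec WN^{-1/2}\le1$. Next we prove $X_d\prec W^{2d-1}\Psi_d$ by induction on $d$. The bounds of lower order give $Q_d^\circ\lesssim W^{2d-2}\Psi_d$, because every product in $Q_d-\theta_d$ has at least two factors. Iterating (11) from $k_0$ costs one more factor $W$, which completes the induction. Since $W^{2s}=N^{1/4}$, from now on we may assume
$$
Q_d\lesssim N^{1/4}\Psi_d\qquad(1\le d\le s). \tag{14}
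$$

*Step 2: an upward sweep.* We show that
$$
X_d\prec N^{-d}+N^{1/4}a_k\qquad(1\le d\le s). \tag{15}
$$
If (15) holds at all orders below $d$, then expanding the products and using $a_k\le N^{-1/2}$ yields
$$
Q_d^\circ\lesssim N^{-d}+N^{1/4}a_k\big(N^{-1}+N^{1/4}a_k\big)\le2\Psi_d. \tag{16}
$$
For $d<s$, iterate (10) from time $0$ and use (14) and (16):
$$
X_d\prec\Psi_d+N^{-1/4}\Psi_d+N^{1/4}\Psi_{d+1}\lesssim N^{-d}+N^{1/4}a_k .
$$
For $d=s$, (15) follows from Step 1 and $\Psi_s\le2a_k$. Hence (15) and (16) hold for all $d\le s$.

*Step 3: a downward sweep.* Iterate (11) at order $s$ from time $0$. By (16),
$$
X_s(k)\prec\sum_{t<k}\lambda^{k-1-t}a_t\le ka_k .
$$
As $k\le s\log_\lambda N$, this gives $X_s\prec\Psi_s$. Now let $1\le d<s$ and suppose $X_{d+1}\prec\Psi_{d+1}$. Then $Q_{d+1}\lesssim\Psi_{d+1}$ by (16), and (10), (14) and (16) give $X_d\prec\Psi_d$. Finally, (10) with $d=0$ gives $X_0\prec N^{-1/2}+\Psi_1\lesssim N^{-1/2}$. This proves (13).

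*Step 4: the leading term.* Let $T\le T_N$. The bound (6) follows from (13). So does (7) when $s=1$, since then $\Psi_1(T)\le2a_T$. For $s\ge2$, write
$$
\Delta_jx_{k+1}=F(\tau_jx_k)-F(x_k)+B(w_k+e_k),\qquad w_k:=\frac{\phi(\bar y_k,\xi'^{(j)})-\phi(\bar y_k,\xi^{(j)})}N. \tag{17}
$$
Here $\|w_k\|\le\zeta_N$. By (9) and (13), the remainder satisfies
$$
\|e_k\|\le\|\Delta_jE_k^{\{j\}}\|+\frac{2L\|C\|}N\big(\|X_0(k)\|+\|\tau_jX_0(k)\|\big)\prec N^{-3/2}+a_k .
$$
By (3) and (5), $\|\Delta_jx_T\|\le G\zeta_N+G\sum_{k<T}\|e_k\|$. The sum has at most $s\log_\lambda N$ terms, so (7) follows.

For $T>T_N$, iterating (8) from $T_N$ gives $X_0(T)\prec\lambda^{T-T_N}N^{-1/2}\le\lambda a_T$. Both claims follow, because $\|\Delta_jx_T\|\le\|X_0(T)\|+\|\tau_jX_0(T)\|$. ∎

### B. Analytic operators

The constants in Theorem III.1 depend on $s$, so letting $s$ grow gives no useful horizon. A different argument is needed.

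**Theorem III.3.** Let $\phi$ be analytic. There are structural constants $c,c_\star>0$ with the following property. Let $\delta\in(0,1)$ and suppose that $u:=\ln(3N^2/\delta)\le c_\star N$. Then, with probability at least $1-\delta$, for all $T\le c_\star N$ and all $j\le N$,
$$
\|x_T-\bar x_T\|\le c\sqrt{\frac uN},\qquad \|\Delta_jx_T\|\le G\zeta_N+\frac{c\sqrt u}{N^{3/2}}. \tag{18}
$$
□

*Proof.* Let $\mathcal B$ be the Banach space of bounded holomorphic maps $\mathcal U\to\mathbb C^m$ with the supremum norm. Each $g(\cdot,\xi)$ lies in $\mathcal B$, with norm at most $\bar\sigma:=\sigma+2LR$.

*Step 1: a complex robustness margin.* For $h\in\mathcal B$, let $x_k[h]$ solve $x_{k+1}=F(x_k)+Bh(Cx_k)$ from $x_0$. Choose a structural $R_0>0$ such that
$$
\|C\|R_0\le R/2,\qquad GL\|C\|^2R_0\le R/2,
$$
and put $\beta:=R_0/(2G)$.

The Schwarz lemma gives $\|\mathrm D\Phi(\bar y_k+y)-\mathrm D\Phi(\bar y_k)\|\le2L\|y\|/R$ for $\|y\|<R$. Hence, as long as $v_k:=x_k[h]-\bar x_k$ has norm at most $R_0$,
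$$
v_{k+1}=\mathrm DF(\bar x_k)v_k+B\omega_k,\qquad \|\omega_k\|\le\frac{L\|C\|^2R_0^2}R+\|h\|\le\beta+\|h\|.
$$
By (4), (5) and induction, $\|h\|<\beta$ implies $\|v_k\|\le R_0$ for all $k$.

The map $h\mapsto x_k[h]$ is a composition of holomorphic maps. On the ball $\|h\|<\beta$ it therefore has an expansion
$$
x_k[h]=\bar x_k+\sum_{d\ge1}\mathcal T_{k,d}(h,\dots,h),\qquad \|\mathcal T_{k,d}\|\le R_0(e/\beta)^d, \tag{19}
$$
with symmetric $d$-linear coefficients. The bound is Cauchy's estimate combined with the polarization constant $d^d/d!\le e^d$ [23], and it is uniform in $k$. By the chain rule, $\mathcal T_{k,d}$ is a finite sum of compositions of derivatives of its arguments at $\bar y_0,\dots,\bar y_{k-1}$ with fixed multilinear maps. In each argument it thus commutes with expectation over $\xi$.

*Step 2: the terms at the sampling error.* The norm of $\hat g$ need not be small, so (19) may diverge at $h=\hat g$. Its first order-$N$ terms are nevertheless small with high probability. Set
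$$
c_1:=\min\Big\{\frac14,\ \frac12\Big(\frac\beta{12e^2\bar\sigma}\Big)^2\Big\},\qquad c_\star:=c_1\min\Big\{1,\frac{\ln2}{2\ln\lambda}\Big\},
$$
$$
\bar d:=\lfloor c_1N\rfloor,\qquad \vartheta_d:=\frac{3e^2\bar\sigma}\beta\sqrt{\frac{u+d}N}.
$$
For $1\le d\le\bar d$ we have $2(u+d)\le N$ and $\vartheta_d\le\min\{1/4,\sqrt d\,\vartheta_1\}$.

Write $p_{k,d}:=\mathcal T_{k,d}(\hat g,\dots,\hat g)$. Consider the event that, for all $k,j\le N$ and $d\le\bar d$,
$$
\|p_{k,d}\|,\ \|\tau_jp_{k,d}\|\le R_0\vartheta_d^{\,d},\qquad \|\Delta_jp_{k,d}\|\le\frac{2e\bar\sigma R_0}{\beta N}\,d\,\vartheta_{d-1}^{\,d-1}\quad\text{if }d\ge2. \tag{20}
$$
By (19) and Lemma A.3, each of the first two bounds fails with probability at most $e^{-u-d}$.

For the third bound, telescope $\Delta_jp_{k,d}$ into $d$ terms $\mathcal T_{k,d}(\Delta_j\hat g,h_1,\dots,h_{d-1})$ with $h_i\in\{\hat g,\tau_j\hat g\}$. The first argument depends only on $\xi^{(j)}$ and $\xi'^{(j)}$, and has norm at most $2\bar\sigma/N$. Lemma A.3 then shows that this bound fails with probability at most $de^{-u-d+1}$. Summing over $k$, $j$ and $d$, we see that (20) holds with probability at least $1-3N^2e^{-u}=1-\delta$. We work on this event.

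*Step 3: the truncated series is almost a trajectory.* For $z\in\mathbb C$ put
$$
\tilde x_k(z):=\bar x_k+\sum_{d=1}^{\bar d}z^dp_{k,d}.
$$
For $|z|\le2$, (20) gives $\|\tilde x_k(z)-\bar x_k\|\le R_0\sum_d2^{-d}\le R_0$. Thus, for $k<N$, the defect
$$
e_k(z):=\tilde x_{k+1}(z)-F(\tilde x_k(z))-zB\hat g(C\tilde x_k(z))
$$
is holomorphic on this disc and bounded there by a structural constant.

Near $z=0$ we have $\tilde x_k(z)=x_k[z\hat g]+O(|z|^{\bar d+1})$, and $x_k[z\hat g]$ has zero defect. So $e_k$ vanishes to order at least $\bar d+1$ at the origin, and the Schwarz lemma yields
$$
\|e_k(1)\|\lesssim2^{-\bar d-1}\le2^{-c_1N}.
$$
The real sequence $\tilde x_k(1)$ starts at $x_0$ and solves (1) up to these defects. By Standing Assumption II.2(ii), for $T\le c_\star N$,
$$
\|x_T-\tilde x_T(1)\|\lesssim\lambda^T2^{-c_1N}\le2^{-c_1N/2}\lesssim N^{-3/2}. \tag{21}
$$
The same argument applies to $\tau_jx_T$ and $\tau_j\tilde x_T(1)$.

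*Step 4: conclusion.* By (20),
$$
\|\tilde x_T(1)-\bar x_T\|\le R_0\vartheta_1\sum_{d\ge1}\sqrt d\,4^{1-d}\lesssim\sqrt{u/N},
$$
and in the same way $\sum_{d=2}^{\bar d}\|\Delta_jp_{T,d}\|\lesssim\sqrt u\,N^{-3/2}$. The linear term solves
$$
\Delta_jp_{k+1,1}=\mathrm DF(\bar x_k)\Delta_jp_{k,1}+Bw_k,
$$
with $w_k$ as in (17). Hence $\|\Delta_jp_{T,1}\|\le G\zeta_N$ by (4) and (5). Combining these estimates with (21) proves (18). ∎

### C. Generalization bounds and robust performance interpretation

**Corollary III.4.** Under the hypotheses of Theorem III.1,
$$
\|\Gamma_T\|_{L^q}\le cN^\varepsilon\Big(N^{-1/2}+\frac{\lambda^T}{N^s}\Big),\qquad |\mathbb E\,\Gamma_T|\le\kappa G\zeta_N+cN^\varepsilon\Big(N^{-3/2}+\frac{\lambda^T}{N^s}\Big).
$$
Under those of Theorem III.3, $\max_{T\le c_\star N}|\Gamma_T|\le c\sqrt{u/N}$ with probability at least $1-2\delta$. Moreover, for $T\le c_\star N$,
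$$
|\mathbb E\,\Gamma_T|\le\kappa G\zeta_N+c\sqrt u\,N^{-3/2}+M\delta .
$$
□

*Proof.* The gap at $x_T$ differs from the gap at the deterministic point $\bar x_T$ by at most $2\kappa\|x_T-\bar x_T\|$. Hoeffding's inequality bounds the gap at $\bar x_T$, with a union bound over $T$ in the analytic case. For the expectations, exchangeability gives [2]
$$
\mathbb E\,\Gamma_T=\mathbb E\big[\ell(\tau_jx_T,\xi^{(j)})-\ell(x_T,\xi^{(j)})\big].
$$
Hence $|\mathbb E\,\Gamma_T|\le\mathbb E\min\{M,\kappa\|\Delta_jx_T\|\}$, and (7) and (18) apply. ∎

The product $\kappa\zeta_NG$ of [1] therefore survives, with an added term that measures how strongly the data excite the unstable directions of the empirical loop. Smoothness does not remove those directions. It limits their excitation to about $N^{-s}$, or to an exponentially small amount in the analytic case. For fixed $\varepsilon>0$, the resulting horizons are as follows.

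| Operator | Sensitivity at most $G\zeta_N+o(1/N)$ with high probability | Vanishing generalization gap |
|---|---|---|
| Class $\mathcal C^s$ | $T\le(s-1-\varepsilon)\log_\lambda N$ | $T\le(s-\varepsilon)\log_\lambda N$ |
| Analytic | $T\le c_\star N$ | $T\le c_\star N$ |

## IV. Data-based optimization dynamics

We now take $\phi=\nabla f$ for a sample cost $f(x,\xi)$.

### A. Gradient descent method

After absorbing the step-size into $f$, GD is the system (1) with $A=C=I$ and $B=-I$. It attains the horizons above.

**Theorem IV.1.** Fix $s\ge1$ and $0<\rho_0<\rho<1<\lambda_0<\lambda$. There are $c,c^\star>0$ such that, for every $N>1/(\rho_0(1-\rho_0))$, the following two GD instances exist. Both have a strongly convex population cost. Both satisfy Standing Assumptions II.1–II.3 with rates $\rho,\lambda$, and with structural constants independent of $N$ and $\lambda_0$.

(i) In the first, $\phi$ is of class $\mathcal C^s$. For every dataset and every $T\ge2$,
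$$
\|x_T-\bar x_T\|\ge c\Big(N^{-1/2}+\frac{\lambda_0^T}{N^s}\Big),\qquad \Gamma_T\ge c\min\Big\{1,\frac{\lambda_0^T}{N^s}\Big\},
$$
and $\|\Delta_jx_T\|\ge c\lambda_0^TN^{-s}$ with probability at least $1-1/(2N)$. Moreover, if $x^\star$ is the population minimizer, then for every dataset and every $T\ge0$,
$$
\|x_T-x^\star\|\ge c\Big(\rho_0^T+N^{-1/2}+\frac{\lambda_0^T}{N^s}\Big). \tag{22}
$$

(ii) In the second, $\phi(\cdot,\xi)$ is linear, and $\Gamma_T\ge1/16$ for every dataset and every $T\ge c^\star N$. □

*Proof.* Put $\mu:=1-\rho_0$, $\Lambda:=\lambda_0-\rho_0$ and $\eta:=(\rho-\rho_0)/2<\mu$.

*The certificate.* In both instances the population Hessian will lie within $\eta$ of $\mu I$. Then $\Phi$ satisfies the sector IQC $\|\tilde\nu\|^2-\eta^2\|v\|^2\le0$, where $v=y-y'$ and $\tilde\nu=\nu-\mu v$. Since $\rho_0+2\eta=\rho$, the Cauchy–Schwarz inequality gives
$$
\|\rho_0v-\tilde\nu-w\|^2\le\rho\Big(\rho_0\|v\|^2+\frac{\|\tilde\nu\|^2+\|w\|^2}\eta\Big)\le\rho^2\|v\|^2+\frac\rho\eta\big(\|\tilde\nu\|^2-\eta^2\|v\|^2+\|w\|^2\big).
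$$
This is (2) with $P=I$ and $\gamma_1=\gamma_2=\rho/\eta$.

*The data and the loss.* Let $\mathbb P$ be uniform on $\Xi=\{1,\dots,2N\}$. Let $\mathcal H\subset\mathbb R^{2N}$ be the set of all possible histograms $\frac1N\sum_ie_{\xi^{(i)}}$, so that $|\mathcal H|=\binom{3N-1}N\le8^N$. Denote the observed histogram by $\hat h$.

For each $h\in\mathcal H$, choose $\chi_h:\Xi\to\{\pm1\}$ with mean zero and equal to $1$ on the support of $h$. Let $\hat\chi_h$ be its empirical mean, and note that $\hat\chi_{\hat h}=1$.

The state will contain a block $z\in\mathbb R^{\mathcal H}$, and the loss is
$$
\ell(x,\xi):=\frac{\|z\|}{1+\|z\|}\cdot\frac{\sum_{h:\chi_h(\xi)=-1}z_h^2}{\|z\|^2},
$$
with value $0$ at $z=0$. The second factor lies in $[0,1]$ and has gradient of norm at most $1/\|z\|$. So we may take $M=1$ and $\kappa=2$. A direct computation gives
$$
\Gamma_T=\frac{\|z_T\|}{2(1+\|z_T\|)}\sum_h\hat\chi_h\frac{z_{T,h}^2}{\|z_T\|^2}. \tag{23}
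$$

*Instance (i).* Let $x=(t,v,z)\in\mathbb R\times\mathbb R^{2N}\times\mathbb R^{\mathcal H}$, $x_0=(1,0,0)$ and $o_h:=(\rho_0,h,0)$. Fix a smooth function $b:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1/4,\infty)$. Define
$$
f(x,\xi):=\frac\mu2\|x\|^2-v_\xi-\frac\Lambda2\sum_h\chi_h(\xi)z_h^2-\psi(x),
$$
$$
\psi(x):=\frac{c_0}{N^s}\sum_hz_h\,b\big(N^2\|x-o_h\|^2\big).
$$
The summands of $\psi$ are supported in balls of radius $1/(2N)$. These balls are disjoint, because distinct histograms are at least $\sqrt2/N$ apart.

In the variable $x'=N(x-o_h)$, the $h$-th summand equals $c_0N^{-s-1}z'_h\,b(\|x'\|^2)$. The derivatives of $z'_hb(\|x'\|^2)$ are bounded independently of the dimension, so $\|\mathrm D^d\psi\|=O(c_0N^{d-s-1})$. We can therefore choose $c_0>0$, independently of $N$, such that
$$
\|\mathrm D^d\psi\|\le\min\{\eta,\lambda-\lambda_0\}\qquad(2\le d\le s+1).
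$$
Then the population Hessian is within $\eta$ of $\mu I$, each sample update is $\lambda$-Lipschitz, and $\phi$ is of class $\mathcal C^s$ with $L=\lambda+2$.

By the assumption on $N$, $\psi$ vanishes near every point whose first coordinate is $\rho_0^k$ with $k\ne1$. The first step therefore lands at $x_1=o_{\hat h}$, where $\nabla\psi=(0,0,c_0N^{-s}e_{\hat h})$. By induction, for $T\ge2$,
$$
x_T=\Big(\rho_0^T,\ \ \frac{1-\rho_0^T}\mu\,\hat h,\ \ c_0N^{-s}\lambda_0^{T-2}e_{\hat h}\Big). \tag{24}
$$

Let $\bar h$ be the uniform probability vector. Every histogram has at least $N$ zero entries, so each of its multiples is at distance at least $1/(2\sqrt N)$ from $a\bar h$, for any $a\ge1$. In particular, $\bar x_1=(\rho_0,\bar h,0)$ lies outside all the balls. Hence
$$
\bar x_T=\Big(\rho_0^T,\ \frac{1-\rho_0^T}\mu\,\bar h,\ 0\Big),\qquad x^\star=(0,\bar h/\mu,0),
$$
and we may take $\sigma=\sqrt2$.

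Comparing blocks with (24) gives the bound on $\|x_T-\bar x_T\|$, and also (22) for $T\ge2$. For $T\le1$, the first coordinate alone gives (22). By (23), $\Gamma_T\ge\frac14\min\{1,\|z_T\|\}$. Finally, if $\xi'^{(j)}\ne\xi^{(j)}$, the two histograms differ, so $z_T$ and $\tau_jz_T$ are orthogonal. This gives the sensitivity bound.

*Instance (ii).* Keep only the block $z$, with
$$
f(z,\xi):=\frac\mu2\|z\|^2-\frac\Lambda2\sum_h\chi_h(\xi)z_h^2,\qquad z_{0,h}:=|\mathcal H|^{-1/2}.
$$
The nominal trajectory stays in the unit ball, so we may take $\sigma=2\lambda$ and $L=\lambda+1$. We have $z_{T,h}=(\rho_0+\Lambda\hat\chi_h)^Tz_{0,h}$. The coordinate $\hat h$ gives $\|z_T\|^2\ge8^{-N}\lambda_0^{2T}$.

If $\hat\chi_h\le1/2$, then
$$
|\rho_0+\Lambda\hat\chi_h|\le\lambda_1:=\max\{\rho_0+\Lambda/2,\ \Lambda-\rho_0\}<\lambda_0 .
$$
Such coordinates thus carry a fraction at most $8^N(\lambda_1/\lambda_0)^{2T}$ of $\|z_T\|^2$. For a suitable $c^\star$ and all $T\ge c^\star N$, this fraction is at most $1/6$ and $\|z_T\|\ge1$. Then (23) gives
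$$
\Gamma_T\ge\tfrac14\big(\tfrac56\cdot\tfrac12-\tfrac16\big)=\tfrac1{16}. \qquad ∎
$$

Since $\lambda_0$ may be arbitrarily close to $\lambda$, the constants $s-1$ and $s$ in the table cannot be increased. The analytic horizon is optimal up to a constant factor.

**Remark IV.2.** Infinite differentiability cannot replace analyticity. In instance (i), substitute for $N^{-s}$ any positive sequence $b_N$ that decays faster than every power of $N$. Each derivative of $\phi$ is then bounded uniformly in $N$, yet the gap is of constant order after $O(\ln(1/b_N))$ steps. This can exceed $\ln N$ by an arbitrarily slowly growing factor. □

### B. Early stopping

Let $x^\star$ be the fixed point of the contraction $F$.

**Corollary IV.3.** Let $\phi$ be of class $\mathcal C^s$, let $\|x_0-x^\star\|\le R_1$, and set $T=\lfloor s\ln N/\ln(\lambda/\rho)\rfloor$. Then
$$
\|x_T-x^\star\|_{L^q}\le c(1+R_1)N^{-\theta^\star+\varepsilon},\qquad \theta^\star:=\min\Big\{\frac12,\ \frac{s\ln(1/\rho)}{\ln(\lambda/\rho)}\Big\}.
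$$
No larger exponent depending only on $(s,\rho,\lambda)$ is valid for GD, even if the stopping time may depend on the data and on $\mathbb P$. □

*Proof.* By (3), $\|\bar x_T-x^\star\|\le\|P\|^{1/2}\rho^TR_1$. The chosen $T$ balances $\rho^T$ and $\lambda^TN^{-s}$, so (6) gives the upper bound. Conversely, for every $T$,
$$
\max\{\rho_0^T,\ \lambda_0^TN^{-s}\}\ge N^{-s\ln(1/\rho_0)/\ln(\lambda_0/\rho_0)}.
$$
Apply (22), which holds for all datasets and all times, with $\rho_0$ close to $\rho$ and $\lambda_0$ close to $\lambda$. ∎

The parametric exponent $1/2$ is thus guaranteed exactly when
$$
s\ \ge\ \frac12\Big(1+\frac{\ln\lambda}{\ln(1/\rho)}\Big).
$$
Consider GD with a small step-size $\alpha$, a $\mu$-strongly convex population cost, and sample Hessians bounded below by $-L_-I$ with $L_->0$. Then $\lambda=1+\alpha L_-$, and $\rho$ may be taken arbitrarily close to $1-\alpha\mu$. As $\alpha\to0$, the threshold tends to $(1+L_-/\mu)/2$. The required number of derivatives grows linearly with the ratio of negative sample curvature to population curvature.

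### C. Heavy-ball and Nesterov's accelerated gradient methods

The lifted realizations of these two methods in [1] have the form (1). Whenever (2) is feasible for the sector of the *population* cost, the resulting gain can be used in Theorems III.1 and III.3. The gains computed by the semidefinite program of [1] therefore remain valid for nonconvex sample costs, on typical datasets and over the horizons in the table.

## V. Conclusion

A dissipativity certificate computed for the population operator controls the empirical dynamics in any dimension, with the same gain, for a limited time. Generalization persists for about $s\log_\lambda N$ steps with $s$ bounded derivatives, and for order $N$ steps with analytic operators. Gradient descent shows that both horizons are optimal.

The optimality concerns dimension-free bounds. Our examples have dimension exponential in $N$, and for $s\ge2$ in much smaller dimension, concentration of the empirical Jacobians can give stronger conclusions. We have not determined the best constant in the analytic horizon, or whether the factor $N^\varepsilon$ in Theorem III.1 can be removed. Intermediate regularity classes, such as Gevrey classes, and loops with feedthrough also remain open.

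## Appendix

### A. Averages evaluated on the training samples

We use Burkholder's inequality [22] in the following form. For Hilbert-valued martingale differences $D_i$ and $q\ge2$,
$$
\Big\|\sum_iD_i\Big\|_{L^q}\le q\Big(\sum_i\|D_i\|_{L^q}^2\Big)^{1/2}. \tag{A1}
$$
Suprema over $\xi$ are understood as measurable majorants.

**Lemma A.1.** Let $I\subset\{1,\dots,N\}$. Let $Y(\xi)$ be a vector depending on $\xi$, on $\mathcal S_N$ and on $(\xi'^{(i)})_{i\in I}$, with $\mathbb E_\xi Y(\xi)=0$ for all values of the data. Suppose that $q\ge2$ and
$$
\Big\|\sup_\xi\|Y(\xi)\|\Big\|_{L^q}\le a,\qquad \Big\|\sup_\xi\|\Delta_lY(\xi)\|\Big\|_{L^q}\le b\quad(l\notin I).
$$
Then, with $J:=\lceil\log_2N\rceil$,
$$
\Big\|\frac1N\sum_{i\notin I}Y(\xi^{(i)})\Big\|_{L^q}\le\frac{qa}{\sqrt N}+(1+2q^2J)\,b .
$$
□

*Proof.* Let $\mathbb E_i$ denote averaging over $\xi^{(i)}$. Define $Z_i$ by first forming $\mathbb E_iY(\xi)$ with $\xi$ fixed, and then setting $\xi=\xi^{(i)}$. Then $\mathbb E_iZ_i=0$, and Jensen's inequality gives
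$$
\|Z_i-Y(\xi^{(i)})\|_{L^q}\le b,\qquad \|Z_i\|_{L^q}\le a,\qquad \|Z_i-\mathbb E_lZ_i\|_{L^q}\le b\quad(l\notin I\cup\{i\}).
$$

For $0\le t\le J$, partition the complement of $I$ by intersecting it with the dyadic intervals of length $2^t$ in $\{1,\dots,2^J\}$. Let $Z_i^t$ be $Z_i$ averaged over the other samples in the level-$t$ block of $i$. Thus $Z_i^0=Z_i$.

Given the variables indexed by $I$, the $Z_i^J$ are independent and centered. By (A1), their sum has $L^q$ norm at most $q\sqrt Na$.

Averaging over one sample at a time expresses $Z_i^t-Z_i^{t+1}$ as a sum of at most $2^t$ martingale differences, each of $L^q$ norm at most $b$. Its $L^q$ norm is therefore at most $q2^{t/2}b$.

Now fix a level-$t$ block and condition on all variables outside it. The vectors $Z_i^t-Z_i^{t+1}$, for $i$ in the block, are then independent and centered. By (A1), their sum has $L^q$ norm at most $q^22^tb$. Summing over at most $2^{J-t}$ blocks and over $t<J$ gives at most $q^22^JJb\le2q^2NJb$. Adding the three contributions and dividing by $N$ proves the claim. ∎

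### B. A chain rule for sample replacement

**Lemma A.2.** Let $|I|=d\ge1$ and let $X$ be a function of the data. Let $h$ be a map that does not depend on the samples indexed by $I$, with continuous derivatives of orders $1,\dots,d$ bounded by $L_h$. Then there is an average $H$ of Jacobians of $h$ such that
$$
\|\Delta_Ih(X)-H\Delta_IX\|\le L_h\sum_{\pi}\ \prod_{J\in\pi}\ \max_{J'\subset I\setminus J}\|\tau_{J'}\Delta_JX\|,
$$
where $\pi$ runs over the partitions of $I$ into at least two blocks. □

*Proof.* For $t\in[0,1]^I$, put $X(t):=\prod_{i\in I}(\mathrm{id}+t_i\Delta_i)X$. Its values at the vertices of the cube are the $\tau_JX$ with $J\subset I$. Write $\partial_J:=\prod_{i\in J}\partial/\partial t_i$. The fundamental theorem of calculus and Faà di Bruno's formula give
$$
\Delta_Ih(X)=\int_{[0,1]^I}\sum_\pi\mathrm D^{|\pi|}h(X(t))\big[(\partial_JX(t))_{J\in\pi}\big]\,dt,
$$
where the sum is now over all partitions of $I$. The one-block partition contributes $H\Delta_IX$, with $H=\int\mathrm Dh(X(t))\,dt$. In the other terms, $\partial_JX(t)$ is a convex combination of the vectors $\tau_{J'}\Delta_JX$ with $J'\subset I\setminus J$. ∎

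### C. Multilinear forms in the sampling error

We use the notation of the proof of Theorem III.3.

**Lemma A.3.** Fix $j$ and condition on $\xi^{(j)}$ and $\xi'^{(j)}$. Let $\mathcal T:\mathcal B^d\to\mathbb C^n$ be a $d$-linear map of norm at most $1$ that commutes with expectation over $\xi$ in each argument. Let $h_1,\dots,h_d\in\{\hat g,\tau_j\hat g\}$, $u>0$ and $2(u+d)\le N$. Then, with probability at least $1-e^{-u-d}$,
$$
\|\mathcal T(h_1,\dots,h_d)\|\le\Big(3e\bar\sigma\sqrt{\frac{u+d}N}\Big)^d .
$$
□

*Proof.* Put $V:=\mathcal T(h_1,\dots,h_d)$ and $b:=d\lceil(u+d)/d\rceil$, so that $u+d\le b\le2(u+d)\le N$. Expand $\|V\|^{2b/d}=\langle V,V\rangle^{b/d}$ by multilinearity. The terms are indexed by words of length $2b$ over $\{1,\dots,N\}$, and each has modulus at most $(\bar\sigma/N)^{2b}$.

If a letter $i\ne j$ occurs exactly once in a word, the corresponding term is real-linear in $g(\cdot,\xi^{(i)})$ and has mean zero. Every other word uses at most $b$ letters besides $j$. The number of such words is at most
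$$
\binom Nb(b+1)^{2b}\le\Big(\frac{eN}b\Big)^b(2b)^{2b}=(4eNb)^b .
$$
Hence $\mathbb E\|V\|^{2b/d}\le\big(8e\bar\sigma^2(u+d)/N\big)^b$. By Markov's inequality, the stated bound fails with probability at most $(8/(9e))^b\le e^{-u-d}$. ∎
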